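# Mean–Semivariance Portfolio Selection with Many Trading Dates

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how the mean–semivariance efficient portfolio, which exists in a single period but not in continuous time, is lost as trading becomes frequent. The market is a Black–Scholes market with constant coefficients and a nonzero risk premium $\theta$. Positions are unconstrained and are revised at $N$ equally spaced dates in $[0,T]$, and the target mean exceeds the risk-free payoff. An optimal portfolio is shown to exist for every $N$. As $N\to\infty$, its terminal wealth converges in probability to a limit lying strictly below the target. The probability that it reaches the discounted target at one of the dates is $\exp\{-(\kappa+o(1))|\theta|\sqrt T N^{1/4}\}$, where $\kappa=136^{1/4}/3$, and the maximal Sortino ratio grows at the reciprocal rate. The mean is restored by rare payoffs of size $\exp\{(1+o(1))\sqrt{8N/17}\}$. On the paths that carry the expected upside, the rescaled logarithm of the surplus follows an explicit curve that does not depend on the market coefficients. These results are proved for downside moments of every order $p>1$, with $N$ replaced by $N/(p-1)$ in the rates.

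## 1 Introduction

Semivariance is the oldest alternative to variance as a measure of investment risk. It was advocated by Markowitz [14], and it underlies the Sortino ratio [16]. Whether it can be minimized at a prescribed mean depends on how one trades. Jin, Markowitz and Zhou [10] proved that the minimum is attained in a single period. Jin, Yan and Zhou [11, Theorems 4.1 and 5.2] proved a negative result for continuous trading: in a Black–Scholes market with a nonzero risk premium, the minimum is attained only for the risk-free target. Their result extends to a large class of downside risks.

Between these two settings lies the market with $N$ trading dates. It is natural to ask whether efficient portfolios exist there and, if so, what becomes of them as $N$ grows.

Later work has mostly restored well-posedness by adding constraints. Gao, Zhou, Li and Cao [7] bound the terminal wealth from above and solve the resulting continuous-time problem. Van Staden, Forsyth and Li [17] compute discretely rebalanced mean–semivariance strategies under a leverage constraint. It is also known that dynamic trading can inflate performance ratios [8], that the best gain–loss ratio is often infinite in continuous time [2], and that transaction costs limit the return obtainable from leverage [9]. Closest to our mechanism is the work of Balder, Brandl and Mahayni [1]. They compute the shortfall risk of constant proportion portfolio insurance [3] under discrete trading, which concerns one given family of strategies. We know of no earlier description of the unconstrained efficient portfolios as $N\to\infty$.

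In this paper we give such a description for a Black–Scholes market with constant coefficients, a nonzero risk premium and equally spaced dates, when the target exceeds the risk-free payoff. The efficient portfolio exists for every $N$. With probability tending to one it is below the discounted target at every date, and we determine the logarithmic asymptotics of the exceptional probability, including the constant. By comparison, a continuously traded mean–variance efficient portfolio reaches its discounted target with probability at least $0.8072$, as shown by Li and Zhou [13]. We also determine the size of the rare payoffs that supply the missing mean, and the path by which they are reached.

The approach is to separate two tasks. One is to minimize the shortfall below the target with no constraint on the mean, which is standard. The other is to buy expected return at the least possible downside risk. The second task is free in continuous time, but with $N$ dates it has a price, because a leveraged position can lose more than its capital between two dates. The main work is to compute this price over all adapted strategies. We do so with a family of Lyapunov functions derived from a deterministic control problem. Varying the parameter of the family then locates the optimal wealth path.

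Section 2 formulates the problem, and Section 3 treats the shortfall model. Section 4 is devoted to the maximal Sortino ratio. Section 5 contains the results on efficient portfolios and two examples, and Section 6 concludes. Elementary estimates on one-period returns are collected in an appendix.

## 2 Problem formulation

Let $W$ be a standard $m$-dimensional Brownian motion with filtration $\{\mathcal F_t\}$, and let $T>0$. The market consists of a bank account with interest rate $r$ and $m$ stocks with prices
$$dS_i(t)=S_i(t)\Big[b_i\,dt+\sum_{j=1}^m\sigma_{ij}\,dW^j(t)\Big],\qquad S_i(0)>0.$$
The following assumption is in force throughout.

**Assumption 2.1** The coefficients $r,b,\sigma$ are constant, $\sigma$ is invertible, and $\theta:=\sigma^{-1}(b-r\mathbf 1)\ne0$.

Let $h:=T/N$ and $t_n:=nh$, and write $E_n$ for the conditional expectation given $\mathcal F_{t_n}$. The discounted returns
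$$\xi_n^i:=e^{-rh}S_i(t_n)/S_i(t_{n-1})-1$$
form i.i.d. vectors $\xi_1,\dots,\xi_N$. At time $t_n$ the agent invests the amounts $\pi_n\in\mathbf R^m$ in the stocks and keeps the shares until $t_{n+1}$. The wealth therefore satisfies
$$x(t_{n+1})=e^{rh}[x(t_n)+\pi_n\cdot\xi_{n+1}],\qquad x(0)=x_0.$$
Fix $p>1$. We write $x_+$ and $x_-$ for the positive and negative parts of $x$.

**Definition 2.1** A portfolio $(\pi_0,\dots,\pi_{N-1})$ is *admissible* if each $\pi_n$ is $\mathcal F_{t_n}$-measurable and $E|\pi_n|^p<\infty$.

Given a target $z$ with $d:=z-x_0e^{rT}>0$, we consider the problem
$$\text{Minimize } E(x(T)-z)_-^p\quad\text{over admissible portfolios with } Ex(T)=z.\tag{1}$$
The case $p=2$ is the mean–semivariance problem.

It is convenient to normalize. Put $\eta_n:=h^{-1/2}\sigma^{-1}\xi_n$, and let $\eta$ denote a generic copy. For large $N$ this vector is nearly standard normal (Proposition A.1). By a *wealth process* we shall mean a process
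$$X_{n+1}=X_n+u_n\cdot\eta_{n+1},\qquad X_0\in\mathbf R,\quad u_n\in L^p(\mathcal F_{t_n},\mathbf R^m).$$
The substitution
$$Y_n:=\frac{e^{r(T-t_n)}x(t_n)-z}{d}$$
identifies admissible portfolios with wealth processes starting from $-1$. Note that $Y_n\ge0$ exactly when $x(t_n)$ is at least the discounted target. Define, over wealth processes,
$$V_N:=\inf\{E(Y_N)_-^p:\ Y_0=-1,\ EY_N=0\},\tag{2}$$
$$U_N:=\inf\{E(Y_N)_-^p:\ Y_0=-1\},\tag{3}$$
$$M_N:=\sup\{EX_N:\ X_0=0,\ E(X_N)_-^p\le1\}.\tag{4}$$
Problem (1) is equivalent to (2), and its value is $d^pV_N$. Problem (3) is the shortfall problem. When $p=2$, $M_N$ is the maximal Sortino ratio of the terminal wealth, with the risk-free payoff as benchmark.

All rates will be expressed through
$$\Theta:=|\theta|\sqrt T,\qquad L:=\Big(\frac N{p-1}\Big)^{1/4},\qquad \kappa:=\frac{136^{1/4}}3\approx1.138.$$
The letters $C,c$ denote positive constants that depend neither on $N$ nor on the portfolio. Limits are taken as $N\to\infty$, and every $o(1)$ is deterministic. We often use that $N=e^{o(L)}$.

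## 3 The Shortfall Model

In this section we solve (3). The argument is the usual convex duality for shortfall risk. See [6] for continuous time, and [4, 5] for related truncated quadratic problems.

The function $\psi(u):=E(1-u\cdot\eta)_+^p$ is convex and differentiable, and it is coercive by Proposition A.2. Let $\hat u$ be a minimizer, and set
$$q:=\psi(\hat u)\in(0,1],\qquad J_n:=(1-\hat u\cdot\eta_n)_+,\qquad D_n:=J_1\cdots J_n,\quad D_0:=1.$$
Let $\hat Y$ be the wealth process with $\hat Y_0=-1$ and $u_n=D_n\hat u$. By induction, $(\hat Y_n)_-=D_n$.

**Lemma 3.1** *For every wealth process $X$ and every $n\le N$,*
$$E_n[(J_{n+1}\cdots J_N)^{p-1}X_N]=q^{N-n}X_n,\qquad q^{N-n}(X_n)_-^p\le E_n(X_N)_-^p.\tag{5}$$
*Moreover, $U_N=q^N$, and $\hat Y$ is optimal for (3).*

*Proof:* The first-order condition for $\hat u$ is $E[J_n^{p-1}\eta_n]=0$. It gives $EJ_n^{p-1}=EJ_n^p=q$. The identity in (5) follows by backward induction. By Hölder's inequality it implies
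$$q^{N-n}(X_n)_-\le q^{(N-n)(p-1)/p}\,[E_n(X_N)_-^p]^{1/p},$$
which is the inequality in (5). Taking $n=0$ yields $U_N\ge q^N=E(\hat Y_N)_-^p$. □

Define
$$D_\infty:=\exp\Big\{-\frac{\theta\cdot W(T)+\Theta^2}{p-1}-\frac{\Theta^2}{2(p-1)^2}\Big\},\qquad\text{so that}\quad ED_\infty=e^{-\Theta^2/(p-1)}.$$

**Lemma 3.2**

(i) *$U_N\to\exp\{-\frac{p\Theta^2}{2(p-1)}\}$, and $P(|\hat u\cdot\eta|>1/2)\le Ce^{-cN}$.*

(ii) *$D_N\to D_\infty$ in probability, and $E\hat Y_N\to-ED_\infty$.*

(iii) *For every $k>0$, $ED_n^k$ is bounded uniformly in $N$ and $n\le N$. For every $\epsilon,K>0$ and all large $N$,*
$$P\big(\min_{n\le N}D_n<e^{-\epsilon L}\big)\le e^{-KL}.$$

*Proof:* (i) By Taylor's formula and Proposition A.1, for each $\alpha\in\mathbf R^m$,
$$N[\psi(\alpha/\sqrt N)-1]\to-p\sqrt T\,\alpha\cdot\theta+\tfrac12p(p-1)|\alpha|^2 .$$
These functions are convex, so the convergence is locally uniform [15, Theorem 10.8]. The limit is a strictly convex quadratic. Hence the minimizers and the minima converge:
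$$\sqrt N\,\hat u\to\frac{\sqrt T\,\theta}{p-1},\qquad N(q-1)\to-\frac{p\Theta^2}{2(p-1)}.$$
This gives the limit of $U_N=q^N$. Let $g$ be the normal vector in Proposition A.1. For a small fixed $c_0>0$ and large $N$, that proposition shows that $|g|\le c_0\sqrt N$ implies $|\hat u\cdot\eta|\le1/2$. The tail bound follows.

(ii) With probability tending to one,
$$\log D_N=-\sum_n\hat u\cdot\eta_n-\frac12\sum_n(\hat u\cdot\eta_n)^2+O\Big(\sum_n|\hat u\cdot\eta_n|^3\Big).$$
Computing means and variances by Proposition A.1, we find that $N^{-1/2}\sum_n\eta_n\to W(T)/\sqrt T+\sqrt T\theta$ and $\sum_n(\hat u\cdot\eta_n)^2\to\Theta^2/(p-1)^2$ in $L^2$. The cubic sum tends to zero in $L^1$. Thus $D_N\to D_\infty$ in probability. Since $ED_N^p\le1$, we also have $ED_N\to ED_\infty$. Finally,
$$E(\hat Y_N)_+=\sum_nE[D_{n-1}(\hat u\cdot\eta_n-1)_+]\le N\,E|\hat u\cdot\eta|^4\to0.$$

(iii) Both $E(\hat u\cdot\eta)$ and $E|\hat u\cdot\eta|^j$, for $j\ge2$, are $O(1/N)$. Taylor's formula therefore gives
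$$EJ_n^k\le1+C_k/N,\qquad E\max(J_n,1/2)^{-k}\le1+C_k/N.$$
The first bound proves the moment estimate. The second, together with (i) and Markov's inequality, gives
$$P(\min_nD_n<e^{-\epsilon L})\le CNe^{-cN}+Ne^{C_k}e^{-k\epsilon L}.$$
It remains to choose $k>K/\epsilon$. □

In particular $\inf_Nq^N>0$. Combining (5) with Proposition A.2, we obtain for every $N$ and every wealth process
$$(X_n)_-^p\le CE_n(X_N)_-^p,\qquad |u_n|^p\le C\{E_n(X_N)_-^p+(X_n)_+^p\}.\tag{6}$$

## 4 The Maximal Sortino Ratio

We now determine how much expected return one unit of downside risk can buy.

**Theorem 4.1** *$M_N=\exp\{(\kappa+o(1))\Theta L\}$.*

We first explain informally where the constant comes from. The proofs do not rely on this explanation.

Suppose that the current wealth is $X=e^{L^2y}$, and that the agent holds $|u|=XvL/\sqrt N$ in the direction of $\theta$. In one period the mean grows by a factor of about $1+\Theta Lv/N$. On the paths that carry the mean, $y$ increases on average by about $v^2/(2N)$. The wealth turns negative with probability about $\exp\{-(p-1)L^2/(2v^2)\}$, and the resulting penalty per unit of wealth is about $e^{(p-1)L^2y}$. The risk is thus negligible as long as $2yv^2<1$. This suggests the control problem
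$$\text{Maximize }\int_0^1v(t)\,dt,\quad\text{subject to } y'=v^2/2,\quad y(0)=0,\quad 2yv^2\le1.$$

The relevant trajectory is the following. Put $w_*:=(2/17)^{1/4}\approx0.5857$, and
$$y_*(t):=\begin{cases}\sqrt{17/8}\;t,&0\le t\le2/17,\\[2pt] \sqrt{(17t-1)/34},&2/17\le t\le1,\end{cases}\qquad v_*(t):=\frac1{\max\{w_*,\sqrt{2y_*(t)}\}}.\tag{7}$$
Direct calculation gives $y_*(2/17)=w_*^2/2$, $y_*(1)=2w_*^2=\sqrt{8/17}$, and
$$y_*'=\frac{v_*^2}2,\qquad\int_0^1v_*\,dt=\frac{17}3w_*^3=\frac1{2w_*}+\frac{17}{12}w_*^3=\kappa.\tag{8}$$

For the upper bound we need a family of test functions. Let $I:=[0.58,0.6]$, which contains $w_*$ in its interior, and let $\chi(y):=\min\{1,4(1-y)_+\}$. For $w\in I$ define $\phi_w:\mathbf R\to\mathbf R$ by
$$\phi_w(0)=0,\qquad\phi_w'(y)=\chi(y)\Big[w-\frac1w\big(\sqrt{2y_+}-w\big)_+^2\Big].\tag{9}$$
The function $\phi_w'$ is bounded and Lipschitz.

**Lemma 4.1** *Let $w\in I$.*

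(i) *$\max\phi_w=17w^3/12$, and $\phi_w\ge0$ on $[0,\infty)$.*

(ii) *For every $\epsilon>0$ there is $\delta\in(0,1/2)$ such that*
$$(1+\delta)v-\tfrac12(\phi_w'(y)-\delta)v^2\le\frac1{2w}+\epsilon$$
*whenever $y,v\ge0$ and $2\min(y,1)v^2\le1+\delta$.*

*Proof:* (i) The bracket in (9) changes sign at $y=2w^2\in(2/3,3/4)$, and $\chi=1$ on $(-\infty,3/4]$. Hence
$$\max\phi_w=2w^3-\frac1w\int_w^{2w}(s-w)^2s\,ds=\frac{17}{12}w^3>\frac29.$$
On $[2w^2,1]$, an interval of length less than $1/3$, we have $\phi_w'\ge2\sqrt2-2/w>-2/3$. On $[1,\infty)$ we have $\phi_w'=0$. So $\phi_w$ remains nonnegative.

(ii) We may assume $y\le1$, since $\phi_w'$ is constant on $[1,\infty)$. If $y\le w^2/2$, then $\phi_w'(y)=w$, and the left side is at most $(1+\delta)^2/(2(w-\delta))$. This suffices for small $\delta$.

Let $y>w^2/2$. If $v>0$ and $2yv^2\le1$, then
$$\frac1{2w}-v+\frac{wv^2}2=\frac{v^2}{2w}\Big(\frac1v-w\Big)^2\ge\frac{v^2}{2w}\big(\sqrt{2y}-w\big)^2.$$
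Since $\phi_w'(y)$ is at least the bracket in (9), this shows that $v-\frac12\phi_w'(y)v^2\le1/(2w)$. Under the weaker condition $2yv^2\le1+\delta$, apply this inequality to $v/\sqrt{1+\delta}$. As $v\le2/w$, the error is $O(\delta)$ uniformly in $y$ and $v$. □

Define
$$H_w(x):=x\exp\{-\Theta L\,\phi_w(L^{-2}\log x)\}\quad\text{for }x>0,\qquad H_w(x):=0\quad\text{for }x\le0.$$
On $(0,1]$ we have $H_w(x)=x^{1-\Theta w/L}$. Together with Lemma 4.1-(i), this gives, once $L\ge\Theta$,
$$e^{-\frac{17}{12}w^3\Theta L}\,x_+\le H_w(x)\le\max(1,x).\tag{10}$$
The next lemma is the key estimate. It places no restriction on the position $u$.

**Lemma 4.2** *Let $w\in I$ and $\epsilon>0$. There is $C$ such that, for all large $N$, all $x\in\mathbf R$ and all $u\in\mathbf R^m$,*
$$EH_w(x+u\cdot\eta)\le\Big[1+\frac{\Theta L}N\Big(\frac1{2w}+\epsilon\Big)\Big]H_w(x)+C\{1+E(x+u\cdot\eta)_-^p\}.$$

*Proof:* Write $\Pi:=E(x+u\cdot\eta)_-^p$, and take $\delta$ from Lemma 4.1-(ii). Let $x_1\ge1$ be a large constant, to be chosen independently of $N$. By (10) and Proposition A.2,
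$$EH_w(x+u\cdot\eta)\le C(1+x_++|u|)\le C(1+x_++\Pi).$$
This proves the lemma when $x\le x_1$ or $x\le\Pi$.

Assume from now on that $x>x_1$ and $\Pi<x$. Write $u=x\ell\mathbf e$ with $\ell\ge0$ and $|\mathbf e|=1$, and put
$$\zeta:=\ell\,\mathbf e\cdot\eta,\qquad y:=L^{-2}\log x,\qquad v:=\ell\sqrt N/L,\qquad s:=\sqrt{2(p-1)\min(\log x,L^2)}.$$
The condition $\Pi<x$ gives
$$E(1+\zeta)_-^p<x^{1-p}\le e^{-s^2/2}.\tag{11}$$
Note that $s\le CN^{1/4}$, and that $s$ is as large as we please when $x_1$ and $N$ are large.

We claim that $\ell s\le\sqrt{1+\delta}$. Suppose not, and let $\lambda:=(1+\delta)^{-1/4}<1$. On the event $\{\mathbf e\cdot\eta\le-\lambda s\}$ we then have $(1+\zeta)_-\ge\lambda^{-1}-1$. By Proposition A.3, this event has probability at least $e^{-\lambda s^2/2}$ for large $s$. For large $s$ this contradicts (11).

Since $(p-1)L^4=N$, the claim says that
$$2\min(y,1)v^2=\ell^2s^2\le1+\delta.\tag{12}$$
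It also shows that $\ell$ is as small as we please when $x_1$ and $N$ are large.

Next we expand $H_w$. For $\zeta>-1$ put $\omega:=\log(1+\zeta)$. Then $H_w(x(1+\zeta))=H_w(x)(1+\zeta)e^{-a}$, where
$$a:=\Theta L[\phi_w(y+L^{-2}\omega)-\phi_w(y)],\qquad|a|\le\frac{C|\omega|}L,\qquad\Big|a-\frac{\Theta\phi_w'(y)}L\omega\Big|\le\frac{C\omega^2}{L^3}.$$
From $e^{-a}\le1-a+a^2e^{|a|}$ we get, for large $N$,
$$e^{-a}\le1-\frac{\Theta\phi_w'(y)}L\,\omega+\frac C{L^2}\,\omega^2e^{|\omega|/2}.$$
For all $\zeta>-1$ we have $|(1+\zeta)\omega-\zeta-\zeta^2/2|\le C|\zeta|^3$ and $(1+\zeta)\omega^2e^{|\omega|/2}\le C\zeta^2$. Consequently,
$$\frac{H_w(x(1+\zeta))}{H_w(x)}\le1+\zeta+(1+\zeta)_--\frac{\Theta\phi_w'(y)}L\Big(\zeta+\frac{\zeta^2}2\Big)+C\Big(\frac{|\zeta|^3}L+\frac{\zeta^2}{L^2}\Big).\tag{13}$$
After enlarging $C$, this holds for $\zeta\le-1$ as well, where the left side vanishes.

By Proposition A.1,
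$$|E\zeta|\le\frac{\Theta L}Nv\,(1+O(1/N)),\qquad E\zeta^2=\frac{L^2}Nv^2(1+O(1/N)),\qquad E|\zeta|^3\le C\ell\frac{L^2}Nv^2.$$
The expectation of the right side of (13) is thus at most
$$1+E(1+\zeta)_-+\frac{\Theta L}N\Big[\Big(1+\frac CL\Big)v-\frac12\Big(\phi_w'(y)-C\ell-\frac CL\Big)v^2\Big],$$
where $C$ does not depend on $x_1$. Take $x_1$ and $N$ so large that $C\ell+C/L\le\delta$. By (12) and Lemma 4.1-(ii), the square bracket is then at most $1/(2w)+\epsilon$. Finally,
$$H_w(x)E(1+\zeta)_-\le E(x+u\cdot\eta)_-\le1+\Pi,$$
and the lemma follows. □

**Proposition 4.1** *Fix $w\in I$. For every wealth process $X$ and all $0\le k\le n\le N$,*
$$E_kH_w(X_n)\le\exp\Big\{\Theta L\Big(\frac{n-k}{2wN}+o(1)\Big)\Big\}\{H_w(X_k)+1+E_k(X_N)_-^p\},\tag{14}$$
$$E_k(X_N)_+\le\exp\Big\{\Theta L\Big(\kappa-\frac k{2w_*N}+o(1)\Big)\Big\}\{H_{w_*}(X_k)+1+E_k(X_N)_-^p\},\tag{15}$$
*where the terms $o(1)$ do not depend on $X$, $k$ or $n$. In particular, $M_N\le\exp\{(\kappa+o(1))\Theta L\}$.*

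*Proof:* Apply Lemma 4.2 conditionally in each period from $k$ to $n$, and bound the penalty terms by the first inequality in (6). For every $\epsilon>0$ and large $N$, this gives
$$E_kH_w(X_n)\le\exp\Big\{\Theta L\,\frac{n-k}N\Big(\frac1{2w}+\epsilon\Big)\Big\}\big\{H_w(X_k)+C_\epsilon N[1+E_k(X_N)_-^p]\big\}.$$
Since $\epsilon$ is arbitrary and $N=e^{o(L)}$, (14) follows. Taking $w=w_*$ and $n=N$, and using (10) and (8), we obtain (15). The bound on $M_N$ is the case $k=0$, $X_0=0$. □

The matching lower bound uses portfolio insurance in the sense of [3], with a multiplier that varies in time. We also stop trading when the wealth grows too fast, since such paths would contribute much to the risk and little to the mean.

**Proposition 4.2** *$M_N\ge\exp\{(\kappa+o(1))\Theta L\}$.*

*Proof:* Fix $\lambda\in(0,1)$. Put $\delta:=(1-\lambda)w_*^2/4$ and $\mathbf e:=\theta/|\theta|$, and define
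$$\ell_n:=\lambda v_*(n/N)\frac L{\sqrt N},\qquad B_n:=e^{L^2(y_*(n/N)+\delta)},\qquad Q_n:=\prod_{k<n}(1+\ell_k\,\mathbf e\cdot\eta_{k+1})_+.$$
Each $\ell_n$ lies between two positive multiples of $N^{-1/4}$. Let $X_0=1$. Take $u_n=\ell_nX_n\mathbf e$ before the first time $\nu$ at which $X_n\notin(0,B_n]$, and $u_n=0$ from then on. Thus $X_n=Q_n$ for $n<\nu$.

For large $N$, each factor of $Q_n$ has mean at least one. This mean equals $1+\ell_k\Theta/\sqrt N+O(1/N)$, because $(1+\zeta)_-\le\zeta^4$. Hence $\mu:=EQ_N$ satisfies, by (8),
$$1\le EQ_n\le\mu=\exp\{(\lambda\kappa+o(1))\Theta L\}.$$

We first estimate the risk. Hölder's inequality and Propositions A.1 and A.3 give $E(1+\ell_n\mathbf e\cdot\eta)_-^p\le Ce^{-\lambda/(2\ell_n^2)}$ for large $N$. By (7),
$$\frac\lambda{2\ell_n^2}=\frac{(p-1)L^2}\lambda\max\Big\{\frac{w_*^2}2,\,y_*(n/N)\Big\}\ge(p-1)L^2\,[y_*(n/N)+2\delta].$$
Moreover, $E[X_n^p\mathbf 1_{n<\nu}]\le B_n^{p-1}\mu$. Summing over the period in which the wealth turns negative, we get
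$$E(X_N)_-^p\le CN\mu\,e^{-(p-1)\delta L^2}\to0.$$

Next we estimate the mean. Let $\alpha:=\delta/2$. By Taylor's formula and (8), uniformly in $n$,
$$\log EQ_n^{1+\alpha}\le\frac{\alpha(1+\alpha)}2\sum_{k<n}\ell_k^2+O(L)\le\alpha(1+\alpha)L^2y_*(n/N)+o(L^2).$$
Using independence and $y_*\le1$, we obtain
$$E[Q_N\mathbf 1_{Q_n>B_n}]\le\mu\,B_n^{-\alpha}EQ_n^{1+\alpha}\le\mu\exp\{-\delta^2L^2/4+o(L^2)\}.$$
On the event that $Q_n\le B_n$ for all $n$, we have $(X_N)_+=Q_N$. Therefore $E(X_N)_+\ge(1-o(1))\mu$.

The wealth process $X-1$ starts from zero. Its terminal mean is at least $(1-o(1))\mu$, and the $L^p$ norm of its terminal negative part is at most $1+o(1)$. Thus $M_N\ge\mu/2$ for large $N$. Since $\lambda<1$ is arbitrary, the proof is complete. □

Propositions 4.1 and 4.2 together prove Theorem 4.1.

## 5 The Efficient Portfolios

We now return to problem (1).

**Theorem 5.1** *Problem (1) admits an optimal portfolio for every $N\ge1$.*

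*Proof:* Since $b\ne r\mathbf 1$, we have $E\eta\neq0$, so (2) is feasible. By (6),
$$E|u_n|^p\le C\{E(Y_N)_-^p+E|Y_n|^p\},\qquad E|Y_{n+1}|^p\le C\{E|Y_n|^p+E|u_n|^p\}.$$
Induction on $n$ shows that, for fixed $N$, any minimizing sequence of portfolios is bounded in the reflexive space $\prod_nL^p(\mathcal F_{t_n},\mathbf R^m)$. The constraint is affine and continuous, and the objective is convex and continuous. Hence a weak limit of a subsequence is optimal. □

In the rest of this section, $Y$ denotes any optimal wealth process of (2), chosen for each $N$. We write $\Delta_N:=V_N-U_N\ge0$ for the cost of the mean constraint.

**Theorem 5.2** *We have $\Delta_N\le C/M_N$ for large $N$. Moreover, $Y_N\to-D_\infty$ in probability, whereas*
$$E(Y_N)_+\to e^{-\Theta^2/(p-1)}>0.\tag{16}$$
*Thus the optimal terminal wealth, whose mean is $z$, converges in probability to $z-dD_\infty$, which is almost surely smaller than $z$.*

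*Proof:* By Lemma 3.2-(ii), $-E\hat Y_N\in(0,1)$ for large $N$. Scaling a nearly optimal process in (4), we find a wealth process $X$ with
$$X_0=0,\qquad EX_N=-E\hat Y_N,\qquad\|(X_N)_-\|_p\le2/M_N.$$
Then $\hat Y+X$ is feasible for (2), so $V_N^{1/p}\le U_N^{1/p}+2/M_N$. Since $U_N\le1$ and $M_N\to\infty$, the first assertion follows.

Define
$$F(y,a):=y_-^p+pa^{p-1}y+(p-1)a^p\quad(y\in\mathbf R,\ a\ge0),\qquad R:=F(Y_N,D_N).$$
Young's inequality gives
$$R\ge0,\qquad(Y_N)_-^p\le2R+CD_N^p.\tag{17}$$
By (5),
$$E_nR=E_n(Y_N)_-^p+q^{N-n}\{pD_n^{p-1}Y_n+(p-1)D_n^p\}.\tag{18}$$
In particular, $ER=\Delta_N\to0$.

The function $F$ is continuous, convex in $y$, and for $a>0$ vanishes only at $y=-a$. Hence it is bounded away from zero when $a$ ranges over a compact subset of $(0,\infty)$ and $|y+a|\ge\epsilon>0$. As $D_N\to D_\infty>0$ in probability, we conclude that $Y_N\to-D_\infty$ in probability. Finally, $(Y_N)_-$ is bounded in $L^p$, so $E(Y_N)_+=E(Y_N)_-\to ED_\infty$. □

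To locate the mean that is lost in the limit, define
$$\tau:=\min\{n\le N:Y_n\ge0\}\quad(\min\emptyset:=\infty),\qquad A:=\{\tau\le N\},$$
$$\Gamma_N:=E\big[(1+Y_\tau^p+(Y_N)_-^p)\mathbf 1_A\big].$$
Thus $A$ is the event that the wealth reaches the discounted target at one of the dates $t_1,\dots,t_N$.

**Lemma 5.1** *For every $\epsilon,K>0$ and all large $N$,*
$$P(A)\le e^{\epsilon L}\Delta_N+e^{-KL}.\tag{19}$$
*Moreover, $\Gamma_N\le\exp\{-(\kappa+o(1))\Theta L\}$.*

*Proof:* On $\{\tau=n\}$ every term on the right side of (18) is nonnegative. Integrating over these events and using $R\ge0$, we get
$$E[(Y_N)_-^p\mathbf 1_A]\le\Delta_N,\qquad E[D_\tau^p\mathbf 1_A]\le C\Delta_N.\tag{20}$$
Split $A$ according to whether $D_\tau\ge e^{-\epsilon L/(2p)}$ or not. Then (20) and Lemma 3.2-(iii) give (19). By Theorems 4.1 and 5.2, it follows that both $\Delta_N$ and $P(A)$ are at most $\exp\{-(\kappa+o(1))\Theta L\}$.

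It remains to estimate the overshoot $Y_\tau$. On $\{\tau=n+1\}$ we have $Y_n<0$, and hence $Y_\tau\le|u_n||\eta_{n+1}|$. By (6) and (17), on the same event,
$$|u_n|^p\le CE_n(Y_N)_-^p\le C(E_nR+D_n^p).$$
Therefore, for each $\epsilon\in(0,1)$,
$$E[Y_\tau^p\mathbf 1_A]\le C\sum_{n<N}E\big[|\eta_{n+1}|^p(E_nR+D_n^p\mathbf 1_A)\big]\le CN\Delta_N+C_\epsilon N\,P(A)^{1-\epsilon}.$$
For the first term we used independence. For the second we used Hölder's inequality and the moment bounds of Lemma 3.2-(iii) and Proposition A.1. As $\epsilon$ is arbitrary, the bound on $\Gamma_N$ follows. □

**Theorem 5.3** *The probability of reaching the discounted target at one of the dates, and the cost of the mean constraint, satisfy*
$$P(A)=\exp\{-(\kappa+o(1))\Theta L\},\qquad V_N-U_N=\exp\{-(\kappa+o(1))\Theta L\}.$$

*Proof:* The upper bounds were obtained in the preceding proof. Fix $\epsilon>0$ and put $\Lambda:=e^{\epsilon L}$. Apply (15) to the wealth process $Y/\Lambda$ on each event $\{\tau=k\}$, and use $H_{w_*}(x)\le1+x_+^p$. Since $(Y_N)_+=0$ outside $A$, we obtain
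$$E(Y_N)_+\le e^{(\kappa+o(1))\Theta L}\{2\Lambda P(A)+\Lambda^{1-p}\Gamma_N\}.$$
The left side has a positive limit by (16). The contribution of $\Gamma_N$ to the right side tends to zero by Lemma 5.1. Hence $P(A)\ge e^{-(\kappa\Theta+2\epsilon)L}$ for large $N$. The lower bound for $\Delta_N$ now follows from (19) with $K>\kappa\Theta+2\epsilon$. □

Our last theorem identifies the paths that produce the expected upside (16).

**Theorem 5.4** *Let $y_*$ be the curve (7). For $t\in(0,1]$ and $\delta>0$, define*
$$\Omega_{t,\delta}:=\big\{e^{(y_*(t)-\delta)L^2}<Y_{\lfloor tN\rfloor}<e^{(y_*(t)+\delta)L^2}\big\}.$$
*Then*
$$E[(Y_N)_+\mathbf 1_{\Omega_{t,\delta}}]\big/E(Y_N)_+\to1.$$
*In particular, taking $t=1$, asymptotically all of the expected upside comes from outcomes with*
$$\log(x(T)-z)=(1+o(1))\sqrt{\frac{8N}{17(p-1)}}.$$

*Proof:* Put $n:=\lfloor tN\rfloor$ and $y^\pm:=y_*(t)\pm\delta$. The complement of $\Omega_{t,\delta}$ is covered by $\{\tau>n\}$ and the two events
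$$A^+:=\{Y_n\ge e^{L^2y^+}\},\qquad A^-:=\{\tau\le n,\ Y_n\le e^{L^2y^-}\}.$$
By (16), it suffices to show that the integral of $(Y_N)_+$ over each of the three events tends to zero.

Applying (15) on $\{\tau=k\}$ for $k>n$, and then Lemma 5.1, we get
$$E[(Y_N)_+\mathbf 1_{\tau>n}]\le\exp\Big\{\Theta L\Big(\kappa-\frac t{2w_*}+o(1)\Big)\Big\}\Gamma_N\to0.\tag{21}$$
The events $A^\pm$ belong to $\mathcal F_{t_n}$ and are contained in $A$. So (15) with $k=n$ gives
$$E[(Y_N)_+\mathbf 1_{A^\pm}]\le\exp\Big\{\Theta L\Big(\kappa-\frac t{2w_*}+o(1)\Big)\Big\}\big\{E[H_{w_*}(Y_n)\mathbf 1_{A^\pm}]+\Gamma_N\big\}.\tag{22}$$
The term containing $\Gamma_N$ tends to zero as in (21).

To estimate the other term, we use a different parameter $w$ on the time interval before $n$. For any fixed $w\in I$, we have $H_w(Y_n)=0$ unless $\tau\le n$. Applying (14) on $\{\tau=k\}$ for $k\le n$, and then Lemma 5.1, we obtain
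$$EH_w(Y_n)\le\exp\Big\{\Theta L\Big(\frac t{2w}-\kappa+o(1)\Big)\Big\}.\tag{23}$$

From (9),
$$\frac\partial{\partial w}\phi_w'(y)=\chi(y)\,\frac{\max(w^2,2y)}{w^2}\ge0.\tag{24}$$
By (7) and (8), $\max(w_*^2,2y_*)\,y_*'=1/2$. Since $y_*<3/4$, integration of (24) yields
$$\frac\partial{\partial w}\phi_w(y_*(t))\Big|_{w=w_*}=\frac t{2w_*^2}.$$
Define
$$G^\pm(w):=\frac t{2w}+\phi_w(y^\pm).$$
The right side of (24) is strictly positive near $y_*(t)$. Hence the derivative of $G^+$ at $w_*$ is positive, and that of $G^-$ is negative. We can thus choose $w^+<w_*<w^-$ in $I$ such that $G^\pm(w^\pm)<G^\pm(w_*)$.

By (24), $\phi_{w^+}-\phi_{w_*}$ is nonincreasing and $\phi_{w^-}-\phi_{w_*}$ is nondecreasing. Consequently, on $A^\pm$,
$$H_{w_*}(Y_n)\le H_{w^\pm}(Y_n)\exp\{\Theta L[\phi_{w^\pm}(y^\pm)-\phi_{w_*}(y^\pm)]\}.$$
Together with (23), this bounds the remaining term of (22) by
$$\exp\{\Theta L[G^\pm(w^\pm)-G^\pm(w_*)+o(1)]\},$$
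which tends to zero. □

**Remark 5.1** Neither $y_*$ nor $L$ depends on $r,b,\sigma,m,T,x_0$ or $z$. By Theorem 5.3, the market determines how unlikely it is that the target is reached. To leading logarithmic order, the size of the compensating payoff is determined by $N$ and $p$ alone.

We close with two examples, corresponding to Examples 6.3 and 6.6 of [11].

**Example 5.1** Let $p=2$, and let $s_N^2:=(E\eta)'\,\mathrm{Cov}(\eta)^{-1}E\eta$ be the square of the best one-period Sharpe ratio. Then $\min_uE(1-u\cdot\eta)^2=(1+s_N^2)^{-1}$. By Lemma 3.2-(i) and the Cauchy–Schwarz inequality,
$$q\le(1+s_N^2)^{-1}\le q+E(1-\hat u\cdot\eta)_-^2\le q+Ce^{-cN}.$$
Theorem 5.3 therefore gives the mean–semivariance frontier:
$$\min E(x(T)-z)_-^2=d^2\Big[(1+s_N^2)^{-N}+\exp\{-(\kappa+o(1))\Theta N^{1/4}\}\Big].$$
Its limit $d^2e^{-\Theta^2}$ is the unattained infimum computed in [11, Section 4]. For comparison, the minimal variance in the same $N$-period market is $d^2/[(1+s_N^2)^N-1]$; see [12].

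**Example 5.2** Let the risk be $E(x(T)-z-1)_-^2$, again subject to $Ex(T)=z$. According to [11, Example 6.6], the continuous-time problem has an optimal portfolio if and only if $0\le d\le e^{\Theta^2}-1$. Suppose that $d>e^{\Theta^2}-1$, and put
$$Y_n:=\frac{e^{r(T-t_n)}x(t_n)-z-1}{d+1}.$$
We obtain (2), with $p=2$ and the constraint $EY_N=-\beta$, where $\beta:=1/(d+1)<e^{-\Theta^2}$.

The value of the prescribed mean was used only in the proof of Theorem 5.2. There we now take $EX_N=-\beta-E\hat Y_N$, which lies in $(0,1)$ for large $N$. The limit in (16) becomes $e^{-\Theta^2}-\beta>0$. Hence Theorems 5.1, 5.3 and 5.4 hold for this problem too, with $z+1$ as the level to be reached. Beyond the critical target of [11], the optimum is lost at the same rates and along the same curve.

## 6 Conclusion

In a Black–Scholes market with equally spaced dates, we have connected the existence of mean–semivariance efficient portfolios in one period with their non-existence in continuous time. The optimum exists for every $N$, but it does not converge in mean. A fixed part of its expectation moves to outcomes of size $\exp\{(1+o(1))\sqrt{8N/17}\}$. One constant, $136^{1/4}/3$, governs the maximal Sortino ratio, the cost of the mean constraint, and the probability of reaching the discounted target.

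The rates are logarithmic asymptotics, and we make no claim about their accuracy for a given $N$. Constant coefficients and equal spacing enter through the control problem of Section 4, and the homogeneity of the risk function enters through the product formula of Section 3. Other calendars, random coefficients and general downside risk functions are not covered.

## Appendix

### A Some Properties of the One-Period Return

Let $g$ be the Brownian increment over the period of $\eta$, divided by $\sqrt h$. It is a standard normal vector.

**Proposition A.1** *We have $|\eta-g|\le CN^{-1/2}(1+|g|^2)e^{C|g|/\sqrt N}$. Consequently, every moment of $|\eta|$ is bounded uniformly in $N$, and $E|\eta-g|^2=O(1/N)$. Moreover,*
$$E\eta=\theta\sqrt{T/N}+O(N^{-3/2}),\qquad E[\eta\eta']=I_m+O(1/N).$$

*Proof:* We have $\xi^i=e^{a_i}-1$, where $a_i=\sqrt h(\sigma g)_i+[b_i-r-\frac12(\sigma\sigma')_{ii}]h$. The first assertion follows from $|e^a-1-a|\le a^2e^{|a|}$. The last two follow from the lognormal moment formulas, which give $E\xi^i=e^{(b_i-r)h}-1$ and $E[\xi^i\xi^j]=h(\sigma\sigma')_{ij}+O(h^2)$. □

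**Proposition A.2** *For all $N$, $x\in\mathbf R$ and $u\in\mathbf R^m$,*
$$|u|^p\le C\{E(x+u\cdot\eta)_-^p+x_+^p\}.$$

*Proof:* There is $c>0$ such that $P(\mathbf e\cdot\eta\le-c)\ge c$ for all $N$ and all unit vectors $\mathbf e$. For large $N$ this follows from
$$P(\mathbf e\cdot\eta\le-1)\ge P(\mathbf e\cdot g\le-2)-P(|\eta-g|>1).$$
For each of the finitely many remaining $N$, it holds because $\eta$ has a density that is continuous and positive near the origin. Therefore $E(x+u\cdot\eta)_-^p\ge c(c|u|-x)_+^p$, which implies the assertion. □

**Proposition A.3** *For every $\epsilon\in(0,1)$ and $K>0$ there is $s_0$ such that*
$$e^{-(1+\epsilon)s^2/2}\le P(\mathbf e\cdot\eta\le-s)\le e^{-(1-\epsilon)s^2/2}$$
*for all $N$, all unit vectors $\mathbf e$, and all $s$ with $s_0\le s\le KN^{1/4}$.*

*Proof:* By Proposition A.1, $|\eta-g|\le C_K$ on $\{|g|\le2s\}$, where $C_K$ depends on neither $N$ nor $s$. Hence
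$$P(\mathbf e\cdot g\le-s-C_K)-P(|g|>2s)\le P(\mathbf e\cdot\eta\le-s)\le P(\mathbf e\cdot g\le-s+C_K)+P(|g|>2s).$$
As $s\to\infty$, both one-dimensional normal probabilities are $e^{-s^2/2+O(s)}$, while $P(|g|>2s)\le Ce^{-3s^2/2}$. □

## References

[1] S. Balder, M. Brandl and A. Mahayni, *Effectiveness of CPPI strategies under discrete-time trading*, J. Econ. Dyn. Control, 33 (2009), 204-220.

[2] S. Biagini and M.Ç. Pınar, *The best gain-loss ratio is a poor performance measure*, SIAM J. Financial Math., 4 (2013), 228-242.

[3] F. Black and A.F. Perold, *Theory of constant proportion portfolio insurance*, J. Econ. Dyn. Control, 16 (1992), 403-426.

[4] A. Černý, *Semimartingale theory of monotone mean–variance portfolio allocation*, Math. Finance, 30 (2020), 1168-1178.

[5] X. Cui, D. Li, S. Wang and S. Zhu, *Better than dynamic mean-variance: Time inconsistency and free cash flow stream*, Math. Finance, 22 (2012), 346-378.

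[6] H. Föllmer and P. Leukert, *Efficient hedging: Cost versus shortfall risk*, Finance Stochast., 4 (2000), 117-146.

[7] J. Gao, K. Zhou, D. Li and X. Cao, *Dynamic mean-LPM and mean-CVaR portfolio optimization in continuous-time*, SIAM J. Control Optim., 55 (2017), 1377-1397.

[8] W. Goetzmann, J. Ingersoll, M. Spiegel and I. Welch, *Portfolio performance manipulation and manipulation-proof performance measures*, Rev. Financial Stud., 20 (2007), 1503-1546.

[9] P. Guasoni and E. Mayerhofer, *The limits of leverage*, Math. Finance, 29 (2019), 249-284.

[10] H. Jin, H. Markowitz and X.Y. Zhou, *A note on semivariance*, Math. Finance, 16 (2006), 53-61.

[11] H. Jin, J.-A. Yan and X.Y. Zhou, *Continuous-time mean–risk portfolio selection*, Ann. Inst. H. Poincaré Probab. Statist., 41 (2005), 559-580.

[12] D. Li and W.-L. Ng, *Optimal dynamic portfolio selection: Multiperiod mean-variance formulation*, Math. Finance, 10 (2000), 387-406.

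[13] X. Li and X.Y. Zhou, *Continuous-time mean-variance efficiency: The 80% rule*, Ann. Appl. Probab., 16 (2006), 1751-1763.

[14] H. Markowitz, *Portfolio Selection: Efficient Diversification of Investments*, Wiley, New York, 1959.

[15] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[16] F.A. Sortino and R. van der Meer, *Downside risk*, J. Portfolio Manag., 17 (1991), 27-31.

[17] P.M. van Staden, P.A. Forsyth and Y. Li, *A parsimonious neural network approach to solve portfolio optimization problems without using dynamic programming*, arXiv:2303.08968, 2023.
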